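# Sharp Closed-Loop Risk Bounds for Certified Bayesian Replanning from Input–Output Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian controller that certifies each plan at risk level $\alpha$ and replans as measurements arrive can fail with probability far above $\alpha$. The standard remedy divides the admissible risk by the number of control cycles. This article determines how much tightening is necessary when each certificate covers the entire mission and the previous plan is retained whenever certification fails. For Gaussian-type posteriors, the worst-case closed-loop risk over all planners and constraints equals the type-I error of a repeated significance test. If the inputs affect what is learned, the risk is at most $\alpha(2+3I\log(1/\alpha))$, where $I$ is an information gain, regardless of the number of cycles. For Lipschitz nonlinear models with arbitrary priors, $d$ latent quantities, and $T$ measurements, the critical level is instead of order $T^{-d/(d+2)}$. With diffusive process noise, it is $T^{-(d+2)/(d+4)}$ up to a logarithmic factor. All lower bounds are attained by planners that solve the chance-constrained problem optimally in every cycle in which it is feasible.

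## 1 Introduction

Bayesian learning-based control selects inputs whose posterior probability of violating a constraint is small. Lefringhausen et al. [1] certify such inputs for nonlinear systems from input–output data and renew the certificate as measurements arrive. They point out that the guarantee concerns each plan separately, and that a joint guarantee can be obtained by dividing the risk among the cycles. In their vertical farm, however, all cycles certify the same requirement: one yield at one harvest. This raises the question of how much risk the renewal of a certificate really adds. Three features shape the answer:

1. **Asymmetric feedback:** After favorable measurements, the planner saves resources until the risk is back at $\alpha$. After unfavorable ones, it may be unable to restore this level.
2. **Changing failure events:** Each plan fails on a different, possibly non-convex, set of parameters and disturbances.
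3. **Learning in closed loop:** The inputs determine which information the next certificate is based on.

Risk allocation handles all three by a union bound. Without further structure, the resulting linear growth is unavoidable [2], and it remains the bound for the repeated use of a certificate in recent work [3]. It requires vanishing per-cycle levels under frequent replanning, even if almost nothing is learned between cycles.

Other methods change the controller. They track a risk budget [2,4], tie the new risk bound to the risk of the previous policy [5], or impose constraints that are not conditioned on the measurements [6]. These schemes have closed-loop guarantees, but their analyses do not cover a planner that keeps returning to a fixed posterior level.

A third approach makes uncertainty sets valid at all times simultaneously. For exogenous signals, such sets can be calibrated on recorded missions [3,7]. For linearly parameterized dynamics, one can use confidence ellipsoids whose squared radius grows linearly with the information gain [8]. The plan must then be robust over a prescribed set, which a bound on its violation probability does not ensure.

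This article analyzes the renewal of posterior certificates directly, with the following contributions:

- **(i)** For Gaussian-type posteriors, we determine the exact worst-case closed-loop risk for every number of cycles and every allocation. Group sequential boundaries from clinical trials turn out to be the least conservative valid allocations.
- **(ii)** For adaptive inputs, we show that the risk needs to be divided essentially by the information gain, instead of the number of cycles.
- **(iii)** For Lipschitz nonlinear systems with latent states, we determine the critical exponent of the per-cycle level, with and without process noise. No identifiability, excitation, or property of the prior is assumed.

To the best of our knowledge, these are the first bounds for this Bayesian replanning scheme that improve on the order of the union bound. The classical tools on which they rest are credited where they are used.

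**Outline.** Section 2 defines the closed-loop risk, and Section 3 recalls two known results. Sections 4 and 5 treat Gaussian-type and general nonlinear models. Section 6 gives an example, and Section 7 concludes.

**Notation.** $\Phi$ and $\varphi$ are the standard normal distribution function and density, $G$ is a standard normal variable, and $U=\varphi\circ\Phi^{-1}$. We write $(a)_+=\max(a,0)$, $\log_+=(\log)_+$, and $\mathrm{CVaR}_\alpha(X)=\inf_\eta\{\eta+\mathbb E(X-\eta)_+/\alpha\}$.

## 2 Problem Formulation

Consider the system
$$x_{t+1}=f_\theta(x_t,u_t,v_t),\qquad y_t=g_\theta(x_t,u_t)+w_t,\qquad t=0,\dots,T-1,$$
with a measurable constraint $h(\theta,u_{0:T-1},x_{0:T})\le0$. Write $g_t=g_\theta(x_t,u_t)$ for the noise-free output and $\xi=(\theta,x_0,v_{0:T-1})$ for the unknown quantities. Data collected before the mission are absorbed into the prior.

**Assumption 1 (Probabilistic model).** The vector $\xi$ is drawn from the prior. The $w_t$ are i.i.d. standard Gaussian vectors, independent of $\xi$.

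This assumption is in force throughout. Any known nonsingular noise covariance can be normalized in this way.

The cycles start at fixed times $0=t_0<\dots<t_{n-1}<T$. Let $\mathcal F_i$ be generated by $y_{0:t_i-1}$ and the planner's random seed, which is independent of the system. Plan $i$ is an $\mathcal F_i$-measurable input sequence for the whole mission that agrees with the inputs already applied. Let $A_i$ be the event that this plan, if followed to the end, violates the constraint. Define
$$\nu_i=\mathbb P(A_i\mid\mathcal F_i),\qquad r_{i+1}=\mathbb P(A_i\mid\mathcal F_{i+1}),\qquad r_0=0 .$$
Thus $\nu_i$ is the risk of the new plan and $r_i$ is the updated risk of the previous one. Since the last plan is the one executed, the *closed-loop risk* is
$$R=\mathbb P(A_{n-1})=\mathbb E[\nu_{n-1}].$$

Given levels $\alpha_i\in(0,1)$, a planner that adopts only correctly certified plans, and otherwise retains the previous plan, satisfies $\nu_i\le\max\{\alpha_i,r_i\}$. To cover all planners, define
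$$\varepsilon_i=(\nu_i-\max\{\alpha_i,r_i\})_+,\qquad \Delta=\sum_i\mathbb E[\varepsilon_i].$$
Every nondecreasing $\lambda$-Lipschitz function $V$ then satisfies
$$V(\nu_i)\le V(\max\{\alpha_i,r_i\})+\lambda\varepsilon_i. \tag{1}$$

**Remark 1 (Sampled certificates).** Suppose cycle $i$ uses a certificate with confidence $1-\beta_i$, as in [1], and the previous plan is retained if certification fails. A mission abandoned in cycle $0$ counts as no violation. Then $\varepsilon_i>0$ only if a certificate is wrong, so $\Delta\le\sum_i\beta_i$. The case study in [1] instead falls back on the best new candidate, and any risk added by that choice enters $\Delta$.

Since $\max\{\alpha_i,r_i\}\le\alpha_i+r_i$, the union bound $R\le\sum_i\alpha_i+\Delta$ always holds. The objective is to replace it with sharp bounds.

## 3 Repeated Tests and Gaussian Isoperimetry

**Repeated significance tests.** Let $W$ be a Brownian motion, $s_0\ge\dots\ge s_{n-1}>0$, and $z_i=\Phi^{-1}(1-\alpha_i)$. With $G_i=W(s_i)/\sqrt{s_i}$, the quantity
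$$\Pi=\mathbb P(G_i>z_i\text{ for some }i) \tag{2}$$
is the type-I error of one-sided tests at nominal levels $\alpha_i$ and sample sizes $s_i$ [9,10].

For equally spaced sample sizes, the Darling–Erdős theorem [11] states that, with $l=\log\log n$,
$$\mathbb P\Big(\sqrt{2l}\,\max_{1\le k\le n}\frac{W(k)}{\sqrt k}\le 2l+\tfrac12\log\frac{l}{4\pi}+x\Big)\to\exp(-e^{-x}).$$
Combined with $1-\Phi(z)\sim\varphi(z)/z$, this shows that the common level giving $\Pi=\delta\in(0,1)$ satisfies
$$\alpha\sim\frac{-\log(1-\delta)}{\log n\,\log\log n}. \tag{3}$$

**Isoperimetry.** Call a random vector $X$ *strongly log-concave* if its density relative to the standard Gaussian law is log-concave. For every Borel set $E$ and $s>0$, such a vector satisfies [12,13]
$$\mathbb P(\operatorname{dist}(X,E)\le s)\ge\Phi\big(\Phi^{-1}(\mathbb P(X\in E))+s\big).$$
Applied to sublevel sets, this shows that every real $\ell$-Lipschitz function of $X$ has the law of $\tau(G)$ for a nondecreasing $\ell$-Lipschitz function $\tau$.

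## 4 Gaussian-Type Posteriors

Renewal adds risk only after the measurements have moved the risk of the current plan. Section 4.1 bounds this movement, and Sections 4.2 and 4.3 derive the consequences.

### 4.1 Fluctuation of the Risk Within a Cycle

For $p\in[0,1]$ and $\ell\ge0$, define
$$S_\ell(p)=\Phi\big(\sqrt{1+\ell^2}\,\Phi^{-1}(p)+\ell G\big).$$
This variable has mean $p$. It is the posterior probability of a half-line of prior probability $p$, after a Gaussian quantity is measured at signal-to-noise ratio $\ell^2$.

**Assumption 2 (Gaussian domination).** For $i\le n-2$, there are $\mathcal F_i$-measurable $\ell_i\ge0$ such that
$$\mathbb E[V(r_{i+1})\mid\mathcal F_i]\le\mathbb E[V(S_{\ell_i}(\nu_i))\mid\mathcal F_i]$$
for every continuous convex $V:[0,1]\to\mathbb R$, where $G$ is independent of $\mathcal F_i$.

**Lemma 1 (Sufficient conditions).** *Assumption 2 holds for cycle $i$ if, conditionally on $\mathcal F_i$, either of the following is true.*

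*(a) The stacked noise-free outputs of the cycle are distributed as an $\ell_i$-Lipschitz function of a strongly log-concave vector. The constraint is arbitrary.*

*(b) The value of $h$ under plan $i$ and the measurements of the cycle are jointly Gaussian, and these measurements divide the variance of $h$ by $1+\ell_i^2$.*

*Proof.* Condition on $\mathcal F_i$ and write $A,p,r,\ell$ for $A_i,\nu_i,r_{i+1},\ell_i$.

In case (b), let $h$ have mean $\mu$ and variance $\sigma^2$, and put $\sigma'^2=\sigma^2/(1+\ell^2)$. Then $r$ has the law of $\Phi\big((\mu+\sqrt{\sigma^2-\sigma'^2}\,G)/\sigma'\big)=S_\ell(p)$.

In case (a), let $E$ be an event determined by the new measurements, with probability $q\in(0,1)$. By the Neyman–Pearson lemma for Gaussian shifts, $\Phi^{-1}(\mathbb P(E\mid\xi))$ is a $1$-Lipschitz function of the noise-free outputs. By Section 3, $\mathbb P(E\mid\xi)$ therefore has the law of $\Phi(\tau(G))$ with $\tau$ nondecreasing and $\ell$-Lipschitz.

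The difference $\Phi(\tau(G))-S_\ell(q)$ has mean zero. Since $\tau(a)-\ell a$ is nonincreasing in $a$, it changes sign at most once, from positive to negative. Its integral over any event $\{G>a\}$ is thus nonpositive.

Write $a_p=\Phi^{-1}(1-p)$. As $A$ is determined by $\xi$ and has probability $p$,
$$\mathbb P(A\cap E)=\mathbb E[\mathbf 1_A\mathbb P(E\mid\xi)]\le\mathbb E[\Phi(\tau(G))\mathbf 1_{G>a_p}]\le\mathbb E[S_\ell(q)\mathbf 1_{G>a_p}].$$
The last term is $\mathbb P(G>a_p,\,G'>a_q)$ for a standard Gaussian pair with correlation $\ell/\sqrt{1+\ell^2}$. It is therefore symmetric in $p$ and $q$, and the bound also holds trivially for $q\in\{0,1\}$. Choosing $E=\{r>c\}$ gives
$$\mathbb E(r-c)_+=\mathbb P(A\cap E)-cq\le\mathbb E[(S_\ell(p)-c)\mathbf 1_{G>a_q}]\le\mathbb E(S_\ell(p)-c)_+ .$$
Both variables have mean $p$, so the inequality extends to all continuous convex functions. ∎

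For affine outputs and Gaussian posteriors, the bound on $\mathbb P(A\cap E)$ is a form of Borell's noise stability inequality [14].

Case (a) includes the following models. Let the prior be Gaussian with covariance $P_0\succ0$, possibly truncated to a convex set. Let the stacked noise-free outputs of cycle $i$ be $C_i\xi+c_i$, where $C_i$ and $c_i$ depend arbitrarily on the inputs. With the Kalman recursion $P_{i+1}^{-1}=P_i^{-1}+C_i^\top C_i$, the posterior of $P_i^{-1/2}\xi$ is strongly log-concave. Hence one can take
$$\ell_i^2=\|C_iP_iC_i^\top\|,\qquad\text{for which}\qquad\sum_i\log(1+\ell_i^2)\le\log\frac{\det P_0}{\det P_{n-1}}. \tag{4}$$

### 4.2 Exact Worst-Case Risk

**Theorem 1 (Replanning as repeated testing).** *Let Assumption 2 hold with deterministic $\ell_i$. Define $\Pi$ by (2) with $s_0=1$ and $s_{i+1}=s_i/(1+\ell_i^2)$. Then*
$$R\le\Pi+\Delta .$$
*For all $n$, $(\alpha_i)$, and $(\ell_i)$, equality holds with $\Delta=0$ for a linear Gaussian system and a planner that solves the chance-constrained problem optimally whenever it is feasible.*

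*Proof.* Let $E_i=\{G_k>z_k\text{ for some }k>i\}$ and define
$$V_i(p)=\mathbb P\big(\{G_i>\Phi^{-1}(1-p)\}\cup E_i\big)=\mathbb P(E_i)+\int_0^p\mathbb P\big(E_i^c\mid G_i=\Phi^{-1}(1-q)\big)\,dq .$$
For $k>i$, we have $G_k=\sqrt{s_k/s_i}\,G_i$ plus terms that are jointly independent of $G_i$. The integrand is therefore nondecreasing in $q$, so $V_i$ is convex, nondecreasing, and $1$-Lipschitz. Moreover, $V_{n-1}(p)=p$ and $V_0(\alpha_0)=\Pi$.

By independence of Brownian increments, $G_i=(G_{i+1}+\ell_iG)/\sqrt{1+\ell_i^2}$ with $G$ independent of $(G_k)_{k>i}$. The event $\{G_i>\Phi^{-1}(1-p)\}$ thus equals $\{G_{i+1}>\Phi^{-1}(1-S_{\ell_i}(p))\}$. Conditioning on $G$ yields
$$V_i(p)=\mathbb E\big[V_{i+1}(\max\{\alpha_{i+1},S_{\ell_i}(p)\})\big].$$
The function $r\mapsto V_{i+1}(\max\{\alpha_{i+1},r\})$ is convex. Hence (1) and Assumption 2 give
$$\mathbb E[V_{i+1}(\nu_{i+1})]\le\mathbb E[V_i(\nu_i)]+\mathbb E[\varepsilon_{i+1}].$$
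Iterating and using $V_0(\nu_0)\le\Pi+\varepsilon_0$ proves the bound.

For equality, take $T=n$, $\theta\sim\mathcal N(0,1)$, $x_0=0$, and
$$x_{t+1}=x_t+u_t,\qquad u_t\ge0,\qquad y_t=\frac{\ell_t}{\sqrt{s_t}}\,\theta+w_t .$$
The constraint is $x_n\le\theta+z_0$. The input represents resources saved, valued at positive prices that strictly decrease over time. In cycle $i$, the posterior of $\theta$ is $\mathcal N(\mu_i,s_i)$, so Lemma 1(b) applies.

A plan has risk at most $\alpha_i$ exactly if $x_n\le z_0+\mu_i-z_i\sqrt{s_i}$, which is feasible for $i=0$. The optimal plan saves the entire available amount immediately. If the condition is infeasible, the retained plan saves nothing further. Therefore $x_n=z_0+\max_i(\mu_i-z_i\sqrt{s_i})$, and the constraint is violated exactly if $\mu_i-\theta>z_i\sqrt{s_i}$ for some $i$.

The errors $\mu_i-\theta$ are jointly Gaussian and centered. By orthogonality, $\mathbb E[(\mu_i-\theta)(\mu_k-\theta)]=s_k$ for $k\ge i$. They thus have the law of $(W(s_i))_i$, and $R=\Pi$. ∎

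Although every posterior statement made by the planner is correct, its failure probability is inflated exactly like the error of an experimenter who repeatedly inspects accumulating data.

For example, $y_t=\theta+w_t$ gives $s_i=1/(i+1)$. By Brownian time inversion, this is equivalent to equally spaced tests. At any fixed $\alpha$, the optimal planner above then fails with probability tending to one. The largest constant level that keeps the risk at $\delta$ is given by (3), whereas the union bound prescribes $\delta/n$.

### 4.3 Adaptive Information Gain

If the inputs affect the sensitivity of the measurements, the $\ell_i$ are random and a deterministic bound on each may be loose. Only their accumulated effect matters, as measured by
$$I=\frac12\,\mathbb E\sum_{i=0}^{n-2}\log(1+\ell_i^2).$$

**Theorem 2 (Information bound).** *Let Assumption 2 hold and let $\alpha_i=\alpha$ for all $i$. If $R-\Delta>\alpha$, then*
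$$\int_\alpha^{R-\Delta}\frac{R-\Delta-p}{U(p)^2}\,dp\le I. \tag{5}$$
*In all cases,*
$$R\le\alpha\Big(1+2\sqrt{I\log(1/\alpha)}+2I\log(1/\alpha)\Big)+\Delta. \tag{6}$$

*Proof.* We may assume $R-\Delta>\alpha$. Fix $b\in(\alpha,R-\Delta)$, and let $V$ be the continuously differentiable function that vanishes on $[0,\alpha]$ and has $V''=U^{-2}\mathbf 1_{[\alpha,b]}$. It is convex, nondecreasing, and Lipschitz with constant $V'(b)$.

For $p\in(0,1)$, the process $p_s=\Phi\big((\Phi^{-1}(p)+W(s))/\sqrt{1-s}\big)$ satisfies
$$dp_s=\frac{U(p_s)}{\sqrt{1-s}}\,dW(s).$$
This martingale is familiar from Eldan's work on noise stability [15]. At $s=\ell^2/(1+\ell^2)$, it has the law of $S_\ell(p)$. Since $V''U^2\le1$, Itô's formula gives
$$\mathbb E[V(S_\ell(p))]\le V(p)+\tfrac12\log(1+\ell^2),$$
which is trivial for $p\in\{0,1\}$.

As $V(\max\{\alpha,r\})=V(r)$, inequality (1), Assumption 2, and Jensen's inequality yield
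$$V(R)\le\mathbb E[V(\nu_{n-1})]\le I+V'(b)\Delta .$$
On the other hand, $V(R)=V(b)+V'(b)(R-b)\ge V(b)+V'(b)\Delta$. Hence $V(b)\le I$, and letting $b\uparrow R-\Delta$ proves (5).

For (6), put $\mu=U(p)/p=\mathbb E[G\mid G>\Phi^{-1}(1-p)]$. Jensen's inequality gives $e^{\mu^2}\le\mathbb E[e^{\mu G}]/p=e^{\mu^2/2}/p$. Thus $U(p)^2\le2p^2\log(1/\alpha)$ for $p\ge\alpha$. With $x=(R-\Delta)/\alpha$, inequality (5) implies
$$x-1-\log x\le2I\log(1/\alpha)=:a^2/2,\qquad a\ge0.$$
The left side is increasing for $x\ge1$. It is at least $a^2/2$ at $x=1+a+a^2/2$, because this value is at most $e^a$. This proves (6). ∎

The coefficient $2$ of $I\log(1/\alpha)$ cannot be reduced. Indeed, for $s_i=1/(i+1)$ we have $I=\frac12\log n$. At the level (3), the right side of (6) tends to $-\log(1-\delta)$, while the risk equals $\delta$, and their ratio tends to one as $\delta\to0$. The expression $x-1-\log x$ also governs false alarms of the CUSUM test [16], whose reset plays the role of renewal here.

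A closed-loop risk $\delta\le1/2$ is thus ensured, up to $\Delta$, by a level of order $\delta/[(1+I)\log((1+I)/\delta)]$. In the setting of (4), with $d$ unknowns and bounded regressors, $I=O(d\log T)$. For a Gaussian constraint value, the squared safety margin in standard deviations then grows like $\log I$, compared with $I$ for the confidence ellipsoids in [8].

## 5 General Nonlinear Systems

For nonlinear outputs, the posterior may be multimodal, and a measurement may be informative only about a rare scenario. This section shows that the required tightening then becomes polynomial, but remains smaller in order than the union bound.

Let $\alpha_i=\alpha$ throughout. We assume a cycle at every time step, since inserting cycles that retain the plan changes neither $R$ nor $\Delta$.

### 5.1 A Bound from Prediction Errors

The next lemma compares the system with a hypothetical output predictor that is given a finite amount of side information about $\xi$. The predictor enters only the analysis.

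**Lemma 2 (Side information).** *Let stopping times divide the mission into at most $B$ blocks. Let $J_t\in\{1,\dots,M\}$ be determined by $\xi$ and $\mathcal F_t$ and be constant on each block. For $\mathcal F_t$-measurable vectors $\hat g_t(1),\dots,\hat g_t(M)$, put $e_t=\|g_t-\hat g_t(J_t)\|$. Then*
$$R\le2\alpha+8BM\alpha\Big(2+\log_+\frac1{M\alpha}\Big)+8\alpha\sum_t\mathrm{CVaR}_\alpha(e_t^2)+\Delta .$$

*Proof.* We use $H^2(P,P')=1-\int\sqrt{dP\,dP'}$. This quantity is jointly convex, and its square root is a metric. For two Gaussian laws with identity covariance and means at distance $a$, it is at most $a^2/8$.

*Step 1: a potential for the risk.* Let $\psi(p)=(p-\alpha)_+^2/p$, with $\psi(0)=0$. This function is nondecreasing and $1$-Lipschitz, and $\psi(p)\ge p-2\alpha$. We claim that, for $p\ge\alpha$, $r\ge0$, and $s=\sqrt{r/p}$,
$$\psi(r)-\psi(p)-\psi'(p)(r-p)\le4\alpha(s-1)^2. \tag{7}$$
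By scaling, take $\alpha=1$. For $r\ge1$, the left side equals $(s-1)^2(p^{-1/2}+r^{-1/2})^2\le4(s-1)^2$. For $r<1$, the right side minus the left side equals
$$(4+p-1/p)s^2-8s+2+2/p .$$
This is nonnegative because $(4+p-1/p)(2+2/p)-16=2(p-1)^3/p^2\ge0$.

Condition on $\mathcal F_t$. Using an independent unobserved uniform variable, enlarge $A_t$ to an event $A$ of probability $p=\max\{\alpha,\nu_t\}$. Let $P$ and $P_A$ be the laws of $y_t$ without and with conditioning on $A$. Then $r=\mathbb P(A\mid\mathcal F_{t+1})\ge r_{t+1}$ and $r/p=dP_A/dP$. As $\psi(p)=\psi(\nu_t)$, taking expectations in (7) gives
$$\mathbb E[\psi(r_{t+1})\mid\mathcal F_t]-\psi(\nu_t)\le8\alpha H^2(P,P_A).$$
Summing over $t$ and using (1), we obtain
$$R\le2\alpha+8\alpha\sum_t\mathbb E[H^2(P,P_A)]+\Delta. \tag{8}$$

*Step 2: conditioning on the side information.* Still given $\mathcal F_t$, let $\pi_j=\mathbb P(J_t=j)$ and $a_j=\mathbb P(J_t=j\mid A)\le\min\{1,\pi_j/\alpha\}$. Let $P_j$ and $P_{A,j}$ be the corresponding conditional laws of $y_t$, and let $N_j$ be the law of $\hat g_t(j)+w_t$. Convexity and the triangle inequality give
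$$H^2(P,P_A)\le\sum_ja_j\big[2H^2(P,P_j)+4H^2(P_j,N_j)+4H^2(N_j,P_{A,j})\big].$$
Both $P_j$ and $P_{A,j}$ are Gaussian mixtures over $g_t$. By convexity, the last two terms therefore contribute at most
$$\tfrac12\sum_ja_j\,\mathbb E[e_t^2\mid J_t=j,\mathcal F_t]+\tfrac12\,\mathbb E[e_t^2\mid A,\mathcal F_t].$$
The expectation of this expression is $\mathbb E[e_t^2Z]$, where
$$Z=\frac{\mathbb P(A\mid J_t,\mathcal F_t)+\mathbf 1_A}{2p}.$$
Since $0\le Z\le1/\alpha$ and $\mathbb E Z=1$, it is at most $\mathrm{CVaR}_\alpha(e_t^2)$.

*Step 3: a potential for the posterior masses.* We adapt the square-root argument from Bayesian consistency theory [17]. Define
$$\chi(\pi)=\sqrt{\pi/\alpha}\quad(\pi\le\alpha),\qquad\chi(\pi)=1+\tfrac12\log(\pi/\alpha)\quad(\pi>\alpha).$$
This function is concave both in $\pi$ and in $\sqrt\pi$. The updated mass $\pi_j'=\mathbb P(J_t=j\mid\mathcal F_{t+1})$ satisfies
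$$\mathbb E\big[\sqrt{\pi_j'}\mid\mathcal F_t\big]=\sqrt{\pi_j}\,\big(1-H^2(P,P_j)\big).$$
The tangent inequality in $\sqrt\pi$ therefore gives
$$\chi(\pi_j)-\mathbb E[\chi(\pi_j')\mid\mathcal F_t]\ge\min\{1,\sqrt{\pi_j/\alpha}\}\,H^2(P,P_j)\ge a_jH^2(P,P_j).$$
The differences $\chi(\pi_j)-\chi(\pi_j')$ telescope within each block. At the start of a block, concavity gives $\sum_j\chi(\pi_j)\le M\chi(1/M)$. Hence
$$\mathbb E\sum_t\sum_ja_jH^2(P,P_j)\le BM\Big(1+\tfrac12\log_+\frac1{M\alpha}\Big).$$
Substituting Steps 2 and 3 into (8) completes the proof. ∎

### 5.2 Critical Risk Level

We now assume that future outputs depend on $d$ latent quantities in a Lipschitz manner, up to an error caused by process noise.

**Assumption 3 (Lipschitz model).** There are constants $\kappa\ge1$ and $Q\ge0$, vectors $\zeta_t\in[0,1]^d$ determined by $\xi$ and $\mathcal F_t$, and an adapted nondecreasing process $Q_t\in[0,Q]$ with the following property. For all $s\le t$, there is an $\mathcal F_t$-measurable function $\hat g_{t|s}$ on $[0,1]^d$, $\kappa$-Lipschitz with respect to the maximum norm, such that
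$$\mathbb P\big(\|g_t-\hat g_{t|s}(\zeta_s)\|^2>c\,(Q_t-Q_s)\big)\le2e^{-c}\quad\text{for all }c>0. \tag{9}$$

Typically, $\zeta_s$ collects the parameters and the state, $\hat g_{t|s}$ is the noise-free simulation under the applied inputs, and $Q_t$ is proportional to the accumulated process noise variance. The case $Q=0$ describes deterministic dynamics with an unknown parameter and initial state. A fixed $Q>0$ corresponds to diffusive scaling, in which a mission of fixed duration is sampled $T$ times.

Let $R^*(\alpha,T)$ be the supremum of $R$ over all systems, priors, constraints, and planners that satisfy $\Delta=0$ and Assumption 3 with given $d$, $\kappa$, and $Q$.

**Theorem 3 (Critical exponents).** *Let $T\to\infty$ and $\alpha=\alpha_T\to0$.*

*(a) For $Q=0$ and $\gamma=d/(d+2)$, we have $R^*\to0$ if $\alpha T^\gamma\to0$, and $R^*\to1$ if $\alpha T^\gamma\to\infty$.*

*(b) For $Q>0$ and $\gamma=(d+2)/(d+4)$, we have $R^*\to0$ if $\alpha T^\gamma\log T\to0$, and $R^*\to1$ if $\alpha T^\gamma\to\infty$.*

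*Both lower bounds hold for planners that solve the chance-constrained problem optimally whenever it is feasible.*

*Proof. Upper bounds.* Divide $[0,1]^d$ into $M=m^d$ cubes of side $1/m$. Start a new block whenever $Q_t$ exceeds its value at the start of the current block by more than $m^{-2}$. This gives $B\le1+Qm^2$.

Within a block starting at $s$, let $J_t$ be the cube containing $\zeta_s$, and let $\hat g_t(j)$ be the value of $\hat g_{t|s}$ at the center of cube $j$. Then
$$e_t^2\le\frac{\kappa^2}{2m^2}+2\rho_t^2,\qquad\rho_t=\|g_t-\hat g_{t|s}(\zeta_s)\| .$$
If $Q=0$, then (9) forces $\rho_t=0$. Otherwise, a union bound over $s$ gives $\mathbb P(\rho_t^2>c/m^2)\le2Te^{-c}$. Taking $\eta=m^{-2}\log(2T/\alpha)$ in the definition of the CVaR then gives $\mathrm{CVaR}_\alpha(\rho_t^2)\le m^{-2}\log(2eT/\alpha)$. Lemma 2 yields
$$R\le2\alpha+8(1+Qm^2)m^d\alpha\Big(2+\log_+\frac1{m^d\alpha}\Big)+\frac{4\alpha T}{m^2}\Big(\kappa^2+4\cdot\mathbf 1_{Q>0}\log\frac{2eT}\alpha\Big).$$
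The upper bounds follow with $m=\lceil T^{1/(d+2)}\rceil$ in case (a) and $m=\lceil T^{1/(d+4)}\rceil$ in case (b).

*Lower bounds: a load problem.* Let $K$ be uniform on $\{1,\dots,N\}$. The input $u_t\in\{0,\dots,N\}$ is a load, and the cost is $-\sum_tu_t$. The system is damaged irreversibly when the load reaches $K$, and the constraint requires that this never happens. With $\bar u_t=\max_{s<t}u_s$ and $\bar u_0=0$, the output is
$$y_t=m^{-1}\mathbf 1\{K\le\bar u_t\}+w_t .$$
The optimal planner sets all remaining inputs to the largest load with posterior risk at most $\alpha$. If the current load already exceeds this risk, the plan is retained. Thus the load is nondecreasing and $\Delta=0$.

Fix $\epsilon\in(0,1)$, and suppose that $\alpha\le1/2$ and $\epsilon N\alpha\ge2$. First run the planner on pure noise, $y_t=w_t$. At current load $u$, each hypothesis $K=k>u$ has likelihood ratio one relative to pure noise. Let $L$ be the sum of the likelihood ratios of the hypotheses $k\le u$. A load $u'\ge u$ has posterior risk
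$$\frac{L+u'-u}{L+N-u}.$$
Two facts follow. If $u<(1-\epsilon)N$ and $L\le1$, then load $u+1$ has risk at most $2/(\epsilon N)\le\alpha$, so the load rises. Immediately after any rise, the new value of $L$ satisfies $L\le\alpha(L+N)$, and hence $L\le2\alpha N$.

The first measurement after a rise preserves the mean of $L$. While the load stays constant, each further measurement multiplies $L$ by an independent factor $\exp(w_t/m-1/(2m^2))$, whose square root has mean $e^{-1/(8m^2)}$. For loads below $(1-\epsilon)N$, Markov's inequality thus bounds the probability of no rise within $k\ge1$ steps by
$$\sqrt{2\alpha N}\,e^{-(k-1)/(8m^2)}.$$
The mean waiting time for a rise is therefore at most $10m^2\sqrt{2\alpha N}$. The first rise occurs at time zero, and at most $N$ rises are needed to reach $(1-\epsilon)N$.

The pure-noise run is independent of $K$ and coincides with the true run up to the time at which the load reaches $K$. Another application of Markov's inequality gives
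$$R\ge1-\epsilon-\frac{10Nm^2\sqrt{2\alpha N}}{T}. \tag{10}$$

*Lower bounds: verification of Assumption 3.* The $m^d$ cube centers are $1/m$-separated. Every function on a subset of them with values in $\{0,1/m\}$ is therefore $1$-Lipschitz and extends to $[0,1]^d$ with the same constant.

For $Q=0$, take $N=m^d$ and identify the parameter $K$ with a center $\zeta_t$. The exact noise-free output serves as $\hat g_{t|s}$.

For $Q>0$ and large $m$, take $M'=\lfloor m^d/3\rfloor$, $B'=\lfloor Qm^2/2\rfloor$, and $N=M'B'$. Write $K=(b-1)M'+j$ with $1\le j\le M'$ and $1\le b\le B'$, and regard $j$ as the parameter. Put $b_t=\lceil\bar u_t/M'\rceil$. The latent state records which of three cases holds:
$$K\le\bar u_t,\qquad K>\bar u_t\text{ and }b=b_t,\qquad b>b_t .$$
Given $j$ and the inputs, this state is a Markov chain whose transitions are random only when $b_t$ increases. It can therefore be generated by i.i.d. process noise, without drawing $b$ in advance.

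Assign the at most $3M'\le m^d$ pairs of parameter and latent state to distinct centers $\zeta_t$, and set $Q_t=2b_t/m^2\le Q$. If $Q_t=Q_s$, then $g_t$ is a function of $\zeta_s$ and the inputs, which we take as $\hat g_{t|s}$. Otherwise, take $\hat g_{t|s}=0$. The squared residual is at most $(Q_t-Q_s)/2$ in both cases. This implies (9), because $2e^{-c}>1$ for $c<1/2$.

Finally, choose the smallest $m$ with $\epsilon N\alpha\ge2$. Since $N\asymp m^d$ in case (a) and $N\asymp m^{d+2}$ in case (b), we have $\alpha N=O(1)$ and $Nm^2=O(\alpha^{-1/\gamma})$ for fixed $\epsilon$. If $\alpha T^\gamma\to\infty$, the last term in (10) vanishes. As $\epsilon$ is arbitrary, $R^*\to1$. ∎

The construction explains the contrast with Section 4. A nonlinear sensor lets the planner rule out rare scenarios one after another, and each scenario that is ruled out frees the risk budget for the next.

## 6 Example: A Yield Constraint

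Consider a linear simplification of the crop problem in [1],
$$x_{t+1}=x_t+\theta-u_t+v_t,\qquad y_t=x_t+w_t .$$
Here $x_t$ is the biomass, $\theta$ is the growth rate at full supply, and $u_t\ge0$ is the growth forgone by saving resources. All unknowns are Gaussian, and $x_T$ must reach a target.

Let $s_i>0$ be the posterior variance of $x_T$ in cycle $i$, which does not depend on the plan. By Lemma 1(b) and Theorem 1, every planner with $\Delta=0$ has $R\le\Pi$. If the first cycle is feasible and earlier savings are worth more, the optimal planner attains $\Pi$. This follows from the equality argument in Theorem 1, with $\theta$ replaced by the terminal biomass at full supply.

Suppose that $s_i\propto n-i$. Table 1 lists the largest constant level that guarantees $R\le5\,\%$. The values are read from Pocock's constants for two-sided tests at level $10\,\%$ [18], neglecting the small probability of crossing both boundaries.

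**Table 1.** Per-cycle levels for a closed-loop risk of $5\,\%$.

| Cycles $n$ | 2 | 5 | 10 | 20 |
|---|---|---|---|---|
| Union bound | 2.5 % | 1.0 % | 0.5 % | 0.25 % |
| Theorem 1 (approx.) | 3.0 % | 1.7 % | 1.2 % | 0.84 % |

Without tightening, five cycles at $\alpha=5\,\%$ give a closed-loop risk of about $13\,\%$ [9]. This does not conflict with the experiments in [1]. Since $R\le\alpha+\mathbb P(\nu_{n-1}>\alpha)$, substantial inflation requires frequent loss of the certificate, which occurred in only 2 of their 155 runs.

## 7 Conclusion

This article determines the closed-loop risk created by renewing a Bayesian safety certificate. For Gaussian-type posteriors, the worst case is the error of a repeated significance test, and the required tightening is governed by the information gained. For Lipschitz nonlinear systems, the required tightening is polynomial in the number of measurements, with exponent $d/(d+2)$ without process noise and $(d+2)/(d+4)$ with it.

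The results assume a correct prior, Gaussian measurement noise, and certificates that cover the entire mission. Closing the logarithmic gap in Theorem 3(b) and treating horizons shorter than the mission remain open.
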